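# Semantic Over-Concentration: Optimal Lipschitz Encoders Can Merge Nearly Orthogonal Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen et al. explain the category structure of self-supervised representations through an error bound for unit-norm Lipschitz encoders that minimize an alignment loss plus a diversity loss. The bound makes no assumption about distances between categories. We show that it is false without one, and determine how strong the assumption must be. Call a dataset $\sigma$-separated if no Lipschitz constraint demands a cosine above $\sigma$ across categories. For each $\sigma\in(0,1)$ there is $M\le\sigma^{-2-o(1)}$ with the following property. For every multiple $K$ of $M$, some $\sigma$-separated Euclidean dataset with $K$ arbitrarily tight categories is mapped to at most $M$ points by *every* global minimizer, in *every* dimension $d\ge M$. The same holds for InfoNCE at any fixed temperature. For the loss of Wen et al., the exponent is optimal: under their shared-pattern assumption and $d\ge K$, every minimizer supports accuracy $\Omega(1/(1+K\sigma^2))$. When $d=K$ and shared patterns are strong, an additive term $O(K\sigma^2)$ repairs their bound. The critical separation is then $\sigma=K^{-1/2+o(1)}$.

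## 1 Introduction

Self-supervised learning (SSL) groups images by category although its losses never mention categories. An *alignment* term joins the views of one image, and a *diversity* term spreads the features. Wen et al. [1] attribute the remaining ingredient, *semantic concentration*, to the smoothness of the encoder. Images of one category share patterns, and a Lipschitz map must keep these patterns close. Their main theorem bounds the downstream error of an optimal Lipschitz encoder, and the bound vanishes as the categories become tight.

However, smoothness also links different categories. One expects trouble when two categories overlap, and no trouble when all of them are nearly orthogonal. In the second case a perfect encoder is feasible, and the diversity term appears to favor it.

We show that this expectation fails. **The diversity loss itself can force nearly orthogonal categories onto exactly the same point, however large the feature dimension is.** We call this *over-concentration*, as a counterpart of the over-dispersion studied in [1].

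Our results concern global minimizers with unit-norm features and Euclidean Lipschitz constraints:

- **Negatively**, we construct $\sigma$-separated datasets with arbitrarily many categories on which all minimizers take at most $\sigma^{-2-o(1)}$ values, whenever the dimension is at least that large (Thm. 1). This covers the loss of [1] and InfoNCE at fixed temperature, and it refutes [1, Thm. 1].
- **Positively**, for the loss of [1] and under its shared-pattern assumption, we prove an accuracy guarantee with the same exponent when $d\ge K$. For $d=K$ and strong shared patterns, we obtain a corrected error bound (Thm. 2).
- **Robustly**, we show that the Lipschitz constant needs no tuning. On one dataset where the one-hot encoder is $1$-Lipschitz, every minimizer with $d\ge K$ and Lipschitz constant in $[\varepsilon,1-\varepsilon]$ has accuracy at most $\varepsilon$ (Thm. 3).

## 2 Prior Art

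### 2.1 Guarantees for Smooth Encoders

Huang et al. [2] bound the error of a Lipschitz encoder when augmented data are concentrated and class centers diverge. They control the divergence through the value of the loss. Wen et al. [1], the closest work to ours, aim to derive it from optimality alone. HaoChen and Ma [3] obtain guarantees when the function class can implement the one-hot cluster encoder, or suitable approximate eigenfunctions. Our examples are consistent with [2, 3]. They show that, in the normalized model of [1], implementing the one-hot encoder up to a factor $1+\varepsilon$ in the Lipschitz constant is insufficient.

### 2.2 Failure Modes of Self-supervised Learning

Chen et al. [4] observe that an easy feature can suppress others. For unrestricted encoders, Robinson et al. [5] and Saunshi et al. [6] prove that *some* minimizer transfers badly. Xue et al. [7] prove suppression for the minimum-norm linear minimizer when the dimension is small or the augmentations are imperfect. Zaliaduonis et al. [8] show that restricted augmentations can favor distorted geometry. Chen [9] makes *every* optimum of two predictive objectives lose the label, using a background that is more stable across views than the label.

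In our examples every minimizer fails as well, but none of these causes is present. The dimension is unlimited, the augmentations preserve the label, and the label carries almost all of the input energy. We know of no earlier example of this kind, or of an earlier determination of the required separation.

### 2.3 Positive Definite Functions

Averaging a Gram matrix over a group and testing it with Krawtchouk polynomials is the method of Delsarte [10] and McEliece et al. [11]. Our fourth-moment identity is the one behind the $U^2$ norm [12]. The constructions were suggested by matrices, such as the hypercube adjacency matrix, that have cheap randomized protocols but large factorization norm [13, 14]. The facts we need are proved below.

## 3 Over-Concentration Mechanism in Lipschitz SSL

### 3.1 Intuitive Comprehension

Suppose each category carries one of $M$ faint *tags*, such as a background texture, and that several categories share each tag. Categories with similar tags are slightly closer in the input space, so their features must have a small positive cosine.

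Each feature has one unit of squared norm, which can be spent in two ways:

- **Private directions** identify the category. They reduce the loss only on pairs with equal tags, a fraction $1/M$ of all pairs.
- **Shared directions** supply the required cosines. Linear functions of the tag use little norm, but correlate many pairs that need no correlation. High-degree polynomials of the tag are more selective and use more norm.

If selectivity is still the better use when the norm runs out, the private directions receive nothing. Categories with equal tags then coincide.

### 3.2 Problem Formulation

**Notations.** We follow [1], with the feature radius rescaled to one. There are $K$ categories, each with $n\ge2$ images, and each image has $m$ views. The $N=Knm$ samples $x_i$ lie in a Euclidean space and have labels $y_i$. Put $\hat w_{ij}=1$ if $i,j$ are views of one image, and $\hat w_{ij}=0$ otherwise.

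Given a Lipschitz constant $\phi>0$, a representation $Z=(z_i)$ by unit vectors in $\mathbb R^d$ is *feasible* if $\|z_i-z_j\|\le\phi\|x_i-x_j\|$ for all $i,j$. Equivalently,

$$z_i^\top z_j\ge1-\tfrac12\phi^2\|x_i-x_j\|^2 .$$

Let $\mathbf C=\mathbb E_i z_iz_i^\top$ and $\alpha>0$. The problem studied in [1] is

$$\text{(OP1)}\qquad\min_{Z\text{ feasible}}\ \frac1{2N^2}\sum_{i,j}\hat w_{ij}\|z_i-z_j\|^2+\frac\alpha2\Big\|\mathbf C-\frac1d\mathbf I\Big\|_F^2 .$$

Since $\operatorname{tr}\mathbf C=1$, the diversity term measures the mean squared cosine:

$$\|\mathbf C-\mathbf I/d\|_F^2=\mathbb E_{i,j}(z_i^\top z_j)^2-1/d. \tag{1}$$

We also consider InfoNCE [15] with temperature $\theta>0$ and $J\ge1$ negatives:

$$\text{(OP2)}\qquad\min_{Z\text{ feasible}}\ \mathbb E\log\Big(1+\sum_{l=1}^J e^{(z_i^\top z_{j_l}-z_i^\top z_{i^+})/\theta}\Big).$$

Here $i,j_1,\dots,j_J$ are independent and uniform, and $i^+$ is a random view of the image of $i$. "Minimizer" always means global minimizer.

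Let $\mathcal E(Z)$ be the error of the nearest-centroid classifier used in [1]. Let $\mathrm{Acc}(Z)$ be the best accuracy of *any* function of $z_i$. Thus $\mathcal E(Z)\ge1-\mathrm{Acc}(Z)$.

**Assumption 1 (Shared patterns [1, Asmp. 2]).** Let $d_T\in(0,1)$ and $q_T\in[0,1)$. For each image, draw one of its views $j$ and a sample $l$ from another image of its category. Then $\phi^2\|x_j-x_l\|^2\ge2(1-d_T)$ with probability at most $q_T$.

For $\delta_T\in[0,1]$, let $p_T$ be the maximum, over images, of the fraction of view pairs with $z_j^\top z_l\le\delta_T$. For $K/2\le d\le K$ and $\delta_T\ge d_T\ge10/13$, [1, Thm. 1] asserts that minimizers of (OP1) satisfy

$$\mathcal E(Z)=O\left(\frac{1-\delta_T+\sqrt{p_T}}{(C_1-C_2\sqrt{p_T}-C_3\sqrt{q_T})^2}\right) \tag{2}$$

whenever $C_1>C_2\sqrt{p_T}+C_3\sqrt{q_T}$. In the formal version, $C_1\to1-\sqrt{30/n}$ when $d=K$ and $d_T,\delta_T\to1$. (We read the threshold on $d_T$ in that version as the one derived in its proof, since the printed one exceeds $1$.)

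### 3.3 Theoretical Analysis

Bound (2) omits the following quantity. All proofs are in Appendix A.

**Assumption 2 ($\sigma$-separation).** Let $\sigma\in[0,1)$. Whenever $y_i\ne y_j$, we have $\phi^2\|x_i-x_j\|^2\ge2(1-\sigma)$.

**Remark 1 (Ideal encoder).** If $d\ge K$, send the categories to $K$ unit vectors with pairwise cosine $\sigma$. Under Asmp. 2 this encoder is feasible, perfectly aligned, and has zero error.

**Theorem 1 (Over-concentration).** *For every $\theta>0$ there is a constant $c_\theta$ such that, for every $\sigma\in(0,1)$, some power of two*

$$M\le\sigma^{-2}\exp\big(c_\theta\sqrt{\log(2/\sigma)}\big)$$

*has the following property. For every multiple $K$ of $M$, all $n,m,\phi$, and every $\rho>0$, there is a $\sigma$-separated dataset of distinct points such that:*

*(a) Each category has diameter at most $\rho$, and inputs from different categories have cosine at most $\sigma$ in absolute value.*

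*(b) For all $d\ge M$, $\alpha>0$ and $J\ge1$, every minimizer $Z$ of (OP1) or (OP2) is constant on each category and takes at most $M$ values. In particular, $\mathrm{Acc}(Z)\le M/K$.*

**Remark 2 (Failure of the original bound).** Take $d=K$, $n$ large and $\rho$ small. Then $q_T=p_T=0$ with $d_T=\delta_T$ arbitrarily close to one, so the right side of (2) tends to zero. The true error is at least $1-M/K$. No fixed $\sigma>0$ rescues the bound, because $M$ does not depend on $K$.

The faulty step is [1, Lem. 2], whose Lagrangian has no multipliers for the constraints $\|z_i\|=1$. For a perfectly aligned minimizer, that lemma would give $\mathbb E_{i,j}(z_i^\top z_j)^2\le1/d$. Here this mean is at least $1/M$.

The constants in Thm. 1 are large, but the effect already appears in a small instance.

**Example 1.** Let $K=64$ and $\phi=1$, and give each tag $u\in\{0,1\}^5$ to two categories. Place category $c$ at $(\sqrt{2/3}\,u(c),\sqrt{2/15}\,e_c)\in\mathbb R^{69}$. For all $d\ge32$ and $\alpha>0$, every minimizer of (OP1) merges the two categories of each tag. Its error is at least $1/2$.

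The next result shows that Thm. 1 is close to the worst case.

**Theorem 2 (Guarantees under separation).** *Let Asmp. 1 and 2 hold, and let $Z$ minimize (OP1).*

*(a) If $d\ge K$, then*

$$\mathrm{Acc}(Z)\ge\frac{(1-q_T)^2d_T^4}{1+K\sigma^2}.$$

*(b) Suppose $d=K$ and $\tau:=(1-1/n)\big((1-q_T)d_T-q_T\big)\ge10/13$. Put $\eta=\tau^2+(3\tau-1)^2/4-1\ge1/52$. Then*

$$\mathcal E(Z)\le\frac{64(1-\delta_T+2p_T)+8K\sigma^2}{\eta^2}.$$

**Corollary 1 (Sharp exponent).** *Fix $d_T$, $q_T$ and $\gamma>0$. Let $K\to\infty$ through powers of two, with $d\ge K$ and $\sigma=K^{-\gamma}$. The infimum of $\mathrm{Acc}(Z)$, over datasets satisfying Asmp. 1 and 2 and minimizers $Z$ of (OP1), is*

$$K^{-\max(1-2\gamma,\,0)+o(1)}.$$

**Remark 3 (Role of separation).** For $\gamma>1/2$, the extra term in Thm. 2(b) vanishes. For $\gamma<1/2$, the error can tend to one. In the worst case, the Lipschitz constant must therefore be within a factor $1-K^{-1/2+o(1)}$ of the value at which the one-hot encoder becomes feasible.

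Thm. 1 chooses the dataset after $\phi$. If near-orthogonality is not required, one dataset defeats a whole range of Lipschitz constants.

**Theorem 3 (Failure across Lipschitz constants).** *For all $\theta>0$ and $\varepsilon\in(0,1/2)$, there are $K$ and a dataset such that, for all $d\ge K$, $\alpha>0$ and $J\ge1$:*

*(a) For $\phi=1$, the one-hot encoder is feasible and every minimizer of (OP1) has $\mathrm{Acc}\ge1-\varepsilon$.*

*(b) For every $\phi\in[\varepsilon,1-\varepsilon]$, every minimizer of (OP1) or (OP2) has $\mathrm{Acc}\le\varepsilon$.*

## 4 Methodology

### 4.1 Overview

We do not need to compute the minimizers. First, we reduce both problems to a convex program in one function $g$ of the tags, where $g(0)$ is the squared norm spent on shared directions. Second, we show that a better solution exists outside the budget $g(0)\le1$. Convexity then forces every minimizer to use the whole budget.

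**Basic notations.** Let $V$ be a vector space over $\mathbb F_2$ with $M$ elements. For functions on $V$, write $\langle f,g\rangle=M^{-1}\sum_uf(u)g(u)$ and $\|g\|^2=\langle g,g\rangle$. For each character $\chi:V\to\{\pm1\}$, put $\hat g(\chi)=\langle g,\chi\rangle$.

We call $g$ *positive definite* if $\hat g\ge0$, or equivalently if $(g(u+v))_{u,v}$ is a Gram matrix. In that case $|g|\le g(0)=\sum_\chi\hat g(\chi)$.

### 4.2 Reduction via Tag Averaging

Give each tag in $V$ to $K/M$ categories, and let $u_i$ be the tag of sample $i$. The dataset has *profile* $L:V\to\mathbb R$ if

$$1-\tfrac12\phi^2\|x_i-x_j\|^2=L(u_i+u_j)\qquad\text{whenever }y_i\ne y_j.$$

The geometry inside a category is unrestricted. Define

$$\mathcal G_L=\{g\text{ positive definite}:\ g(0)\le1,\ \ g(w)\ge L(w)\text{ for }w\ne0\}.$$

This set is compact and convex, and it contains the constant $1$. The reduced objectives for (OP1) and (OP2) are

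$$\Phi_1(g)=\frac\alpha2\Big(\|g\|^2-\frac1d\Big),\qquad\Phi_2(g)=\mathbb E\log\Big(1+\sum_{l=1}^Je^{(g(w_l)-1)/\theta}\Big),$$

where the $w_l$ are independent and uniform in $V$.

**Lemma 1.** *Let the dataset have profile $L$, and let $d\ge M$. Fix one of the two problems, with reduced objective $\Phi$. If every minimizer of $\Phi$ on $\mathcal G_L$ has $g(0)=1$, then every minimizer $Z$ has $z_i=z_j$ whenever $u_i=u_j$.*

Put $\kappa=e^{2/\theta}$. A *witness* for $L$ is a positive definite function $H\ge L$ with mean zero such that

$$\|g\|>\kappa\|H\|\qquad\text{for all }g\in\mathcal G_L. \tag{3}$$

No bound is placed on $H(0)$.

**Lemma 2.** *If $L$ has a witness, then every minimizer of $\Phi_1$ or $\Phi_2$ on $\mathcal G_L$ has $g(0)=1$.*

### 4.3 Near-optimal Tags via Random Codes

It remains to find a Euclidean profile that is small, uses few tags, and has a witness. We take the tags from a random linear code. The witness is a Krawtchouk polynomial in the correlation of two codewords, and the profile is a shifted tangent line to it.

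**Lemma 3.** *For every $\sigma\in(0,1)$ there are a space $V$ with $M\le\sigma^{-2}\exp(c_\theta\sqrt{\log(2/\sigma)})$, characters $\chi_1,\dots,\chi_D$, and numbers $c_0,c_1>0$ with $c_1D\le\sigma$, such that*

$$L=c_1\sum_{l=1}^D\chi_l-c_0$$

*has a witness.*

**Remark 4 (Optimization accuracy).** On the datasets of Thm. 1, suppose $Z$ is feasible and has excess loss $\Delta$ in (OP1). Then samples with equal tags have mean squared feature distance at most $\sqrt{8M\Delta/\alpha}$ (Appendix A.1). Thus near-minimizers are nearly merged. The required precision is high, since the ideal encoder has excess loss at most $\alpha\sigma^2/2$.

## 5 Conclusion & Future Work

Shared patterns and a smooth encoder do not by themselves make an optimal representation useful. For the objective of [1] with $d\ge K$, worst-case accuracy is $1/(1+K\sigma^2)$ up to subpolynomial factors in the sense of Cor. 1, and extra dimensions do not help. These are worst-case statements about optima. They do not describe training dynamics or affect the experiments of [1].

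Two questions remain. We do not know whether the factor $\exp(O(\sqrt{\log(1/\sigma)}))$ in Thm. 1 is necessary. For InfoNCE we prove the counterexamples, but no matching guarantee.

## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 1 and Remark 4

Let $g^*$ minimize $\Phi$ on $\mathcal G_L$. Since $g^*(0)=1$ and $d\ge M$, there are unit vectors $\zeta_u\in\mathbb R^d$ with $\zeta_u^\top\zeta_v=g^*(u+v)$. The representation $z_i^*=\zeta_{u_i}$ is feasible. Indeed, equal tags give distance zero, while distinct tags imply distinct categories, where the constraint reads $g^*\ge L$. All views of an image coincide, so its loss is $\Phi(g^*)$.

Now let $Z$ be feasible, and let $\nu_u$ be the mean feature of the samples with tag $u$. Define

$$g(w)=\mathbb E[z_i^\top z_j\mid u_i+u_j=w]=\mathbb E_u\,\nu_u^\top\nu_{u+w}.$$

Then $\hat g(\chi)=\|\mathbb E_u\chi(u)\nu_u\|^2\ge0$ and $g(0)=\mathbb E_u\|\nu_u\|^2\le1$. Averaging the constraints gives $g(w)\ge L(w)$ for $w\ne0$. Hence $g\in\mathcal G_L$.

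The loss of $Z$ is at least $\Phi(g)$:

- For (OP1), drop the alignment term and apply Jensen's inequality to (1), conditionally on $u_i+u_j$.
- For (OP2), replace $z_i^\top z_{i^+}$ by $1$, which cannot increase the loss. The variables $w_l=u_i+u_{j_l}$ are independent, uniform, and independent of $i$. Given all of them, $z_i^\top z_{j_l}$ has mean $g(w_l)$. Apply Jensen's inequality to the convex function $(s_l)\mapsto\log(1+\sum_le^{(s_l-1)/\theta})$.

If $Z$ is a minimizer, it follows that $\Phi(g)\le\Phi(g^*)$. So $g$ minimizes $\Phi$, and $g(0)=1$. Each $\nu_u$ is then a unit vector that is an average of unit vectors, which forces $z_i=\nu_{u_i}$. ∎

For Rem. 4, $g^*$ is the minimum-norm point of a convex set. Therefore

$$\frac{(1-g(0))^2}{M}\le\|g-g^*\|^2\le\|g\|^2-\|g^*\|^2\le\frac{2\Delta}\alpha .$$

The mean squared distance for equal tags is $2(1-g(0))$, which gives the first claim. The ideal encoder has mean squared cosine at most $1/K+\sigma^2$, while $\|g^*\|^2\ge1/M\ge1/K$. This gives the second. ∎

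### A.2 Proof of Lemma 2

Let $g$ minimize $\Phi$ on $\mathcal G_L$. We first show that the derivative of $\Phi$ at $g$ in direction $f$ has the form $\langle\psi\circ g,f\rangle$, where

$$\psi(0)\ge0\quad\text{and}\quad a\le\psi'\le\kappa a\ \text{ on }[-1,1]\ \text{ for some }a>0. \tag{4}$$

For $\Phi_1$, take $\psi(s)=\alpha s$. For $\Phi_2$, let $\ell(x)=e^x/(1+e^x)$. Symmetry among the negatives gives

$$\psi(s)=\frac J\theta\,\mathbb E\,\ell\Big(\frac s\theta-\log R\Big),\qquad R=e^{1/\theta}+\sum_{l=2}^Je^{g(w_l)/\theta}.$$

Since $|(\log\ell')'|=|1-2\ell|\le1$, the positive function $\ell'$ varies by a factor at most $\kappa$ on any interval of length $2/\theta$. This proves (4).

Suppose $g(0)<1$, and let $H$ be a witness. Then $g+\epsilon(H-g)\in\mathcal G_L$ for small $\epsilon>0$, so $\langle\psi\circ g,H-g\rangle\ge0$. Write $\psi(g(w))=\psi(0)+\omega(w)g(w)$ with $\omega(w)\in[a,\kappa a]$. The constant $\psi(0)$ contributes a nonpositive amount, because $H$ has mean zero and $g$ has nonnegative mean. Hence

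$$a\|g\|^2\le\langle\omega g,g\rangle\le\langle\omega g,H\rangle\le\kappa a\|g\|\,\|H\|,$$

contradicting (3). ∎

### A.3 Proof of Lemma 3

Put $A=96\kappa$. Let $k\ge k_0$ be even, where $k_0$ is a sufficiently large even integer depending only on $\kappa$. Set $D=2^k$ and $B=\binom Dk$, and let $M$ be the power of two in $[B,2B)$. All implied constants depend only on $\kappa$.

**Step 1: A polynomial above its tangent.** For $\xi\in\{\pm1\}^D$, put $s(\xi)=D^{-1/2}\sum_l\xi_l$. The normalized Krawtchouk polynomials are defined by

$$P_j(s(\xi))=\binom Dj^{-1/2}\sum_{|S|=j}\prod_{l\in S}\xi_l,\qquad0\le j\le D.$$

They are orthonormal for uniform $\xi$, and $|P_{D-j}|=|P_j|$ at every value of $s(\xi)$. Multiplying the definition by $s$ gives

$$sP_j=\beta_{j+1}P_{j+1}+\beta_jP_{j-1},\qquad\beta_j=\sqrt{j(D-j+1)/D}\le\sqrt j, \tag{5}$$

with $P_{-1}=0$ and $P_0=1$. The zeros $r_1,\dots,r_k$ of $P_k$ are thus the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\beta_1,\dots,\beta_{k-1}$. Consequently, they lie in $[-2\sqrt k,2\sqrt k]$.

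Let $t$ be the least value of $s(\xi)$ that is at least $A\sqrt k$. It exists and is at most $2A\sqrt k$, because $k$ is large. Induction in (5) gives $P_{j+1}(t)\ge(A-1)P_j(t)>0$ for $0\le j<k$. Writing $h=P_k(t)$, we obtain

$$h\ge6\kappa,\qquad\sum_{j<k}P_j(t)^2\le\frac{h^2}{(A-1)^2-1}\le\frac{2h^2}{A^2}. \tag{6}$$

Define

$$Q(s)=\frac{P_k(s)}h=\prod_{l=1}^k\frac{s-r_l}{t-r_l},\qquad\lambda=Q'(t)=\sum_{l=1}^k\frac1{t-r_l}.$$

Since $t\ge6\sqrt k$, we have $\lambda\le\sqrt k/4$ and $\lambda(t-2\sqrt k)\ge k/2$. We claim that

$$Q(s)\ge1+\lambda(s-t)\qquad\text{for all real }s. \tag{7}$$

On $[2\sqrt k,\infty)$, the polynomial $Q$ is convex and (7) is the tangent inequality. For $s\le2\sqrt k$, the right side is at most $1-k/2\le-1$, so it suffices that $Q\ge-1$. If $|s|\le2\sqrt k$, each factor of $Q$ has absolute value at most one. If $s<-2\sqrt k$, then $Q>0$ because $k$ is even.

**Step 2: Splitting a Hamming sphere.** Let $\Lambda(\xi)=\mathbf 1[s(\xi)=t]$ and $p=\mathbb E\Lambda$. The entropy bound for binomial coefficients, together with $\mathrm{KL}(\pi\,\|\,\tfrac12)\le(2\pi-1)^2$, gives

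$$p\ge\frac{e^{-t^2}}{D+1}\ge2^{-O(k)}. \tag{8}$$

Since $\Lambda$ is symmetric, $\Lambda=p\sum_{j=0}^DP_j(t)P_j(s)$. Let $\Lambda_2$ collect the terms with $k\le j\le D-k$, and let $\Lambda_1=\Lambda-\Lambda_2$. Both have second moment at most one. By (6),

$$\mathbb E\Lambda_1^2=2p^2\sum_{j<k}P_j(t)^2\le\frac{4p^2h^2}{A^2}. \tag{9}$$

Each level of $\Lambda_2$ consists of at least $B$ equal Fourier coefficients, so each squared coefficient is at most $1/B$. Also, $\Lambda_1$ has at most $2\sum_{j<k}\binom Dj\le B$ nonzero coefficients. Cauchy–Schwarz gives $|\Lambda_1|\le\sqrt B$, and hence $|\Lambda_2|\le2\sqrt B$. Therefore

$$\sum_S\hat\Lambda_2(S)^4\le\frac1B,\qquad\mathbb E\Lambda_2^4\le4B. \tag{10}$$

**Step 3: Restricting to a random code.** Choose independent uniform characters $\chi_1,\dots,\chi_D$ of $V$, and put $\xi(u)=(\chi_l(u))_l$. Linearly independent arguments give independent uniform vectors, and $\xi(u+v)=\xi(u)\xi(v)$ coordinatewise. Define

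$$H_0(u)=Q\big(s(\xi(u))\big),\qquad f_a(u)=\Lambda_a(\xi(u))\,\mathbf 1[u\ne0]\quad(a=1,2).$$

Then $f_1+f_2$ is the indicator of $\Omega=\{u\ne0:s(\xi(u))=t\}$.

We take expectations over the characters. Since $H_0(0)=\sqrt B/h$,

$$\mathbb E\|H_0\|^2\le\frac{1+B/M}{h^2}\le\frac2{h^2}.$$

By (9), $\mathbb E\|f_1\|^2\le4p^2h^2/A^2$. For $f_2$, use the identity

$$\sum_\chi\hat f_2(\chi)^4=\frac1{M^3}\sum_{v_1+v_2+v_3+v_4=0}\ \prod_{a=1}^4f_2(v_a).$$

Only quadruples of nonzero vectors contribute, and there are three types:

- *All distinct* (at most $M^3$). Then $v_1,v_2,v_3$ are linearly independent, and the expected product is $\sum_S\hat\Lambda_2(S)^4\le1/B$.
- *Two distinct values, each occurring twice* (at most $3M^2$). The expected product is $(\mathbb E\Lambda_2^2)^2\le1$.
- *All equal* (at most $M$). The expected product is at most $4B$ by (10).

Thus $\mathbb E\sum_\chi\hat f_2(\chi)^4\le1/B+3/M+4B/M^2\le8/B$.

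Finally, $|\Omega|$ is a sum of $M-1$ pairwise independent indicators of mean $p$. By (8) and $B\ge(2^k/k)^k$, we have $pM\to\infty$ as $k\to\infty$. Consider the four inequalities

$$\|H_0\|\le\frac3h,\qquad\|f_1\|\le\frac{4ph}A,\qquad\sum_\chi\hat f_2(\chi)^4\le\frac{32}B,\qquad|\Omega|\ge\frac{pM}2. \tag{11}$$

By the inequalities of Markov and Chebyshev, they fail with probabilities at most $2/9$, $1/4$, $1/4$ and $o(1)$. The sum is below one, so we can fix characters satisfying all four.

**Step 4: The witness.** Put $\Gamma=p^2\sqrt B/400$ and

$$L(u)=\frac{\frac12+\lambda\big(s(\xi(u))-t\big)}\Gamma,\qquad H=\frac{H_0-\langle H_0,1\rangle}\Gamma .$$

The function $L$ has the required form, with $c_0=(\lambda t-\frac12)/\Gamma>0$ and

$$c_1D=\lambda\sqrt D/\Gamma\le D/\Gamma. \tag{12}$$

The function $H_0$ is a positive combination of characters, so $H$ is positive definite with mean zero. Since $\langle H_0,1\rangle\le3/h\le1/2$, inequality (7) gives $H\ge L$.

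Suppose some $g\in\mathcal G_L$ has $\|g\|\le\kappa\|H\|$, and put $G=\Gamma g$. Then $\|G\|\le3\kappa/h\le1$, and $G\ge1/2$ on $\Omega$. By (11),

$$\langle G,f_2\rangle=\langle G,\mathbf 1_\Omega\rangle-\langle G,f_1\rangle\ge\frac p4-\frac{12\kappa p}A=\frac p8.$$

On the other hand, $\hat G\ge0$. Hölder's inequality with exponents $2,4,4$ gives

$$\langle G,f_2\rangle\le\Big(\sum_\chi\hat G\Big)^{1/2}\Big(\sum_\chi\hat G^2\Big)^{1/4}\Big(\sum_\chi\hat f_2^4\Big)^{1/4}\le G(0)^{1/2}\Big(\frac{32}B\Big)^{1/4}.$$

Hence $G(0)\ge p^2\sqrt B/(64\sqrt{32})>\Gamma$, which contradicts $g(0)\le1$. So $H$ is a witness.

**Step 5: Choosing the degree.** Write $B_k=\binom{2^k}k$. By (8) and (12), there is $c=c(\kappa)>0$ with

$$c_1D\le\sigma_k:=2^{ck}/\sqrt{B_k}.$$

The bounds $(2^k/k)^k\le B_k\le(e2^k/k)^k$ give $\log_2B_k\ge k^2-k\log_2k$ and $B_k\le2^{O(k)}B_{k-2}$. In particular, $\sigma_k\to0$.

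Take the least even $k\ge k_0$ with $\sigma_k\le\sigma$. If $k=k_0$, then $M=O(1)$. Otherwise $\sigma<\sigma_{k-2}$, so $B_{k-2}<2^{2ck}\sigma^{-2}$. This implies $k=O(\sqrt{\log(2/\sigma)})$ and $M<2B_k\le2^{O(k)}\sigma^{-2}$, as required. ∎

### A.4 Proof of Theorem 1

Take $V$ and $L$ from Lem. 3, and assign the tags evenly. Note that $L\le c_1D\le\sigma<1$. Give each category its own coordinate plane in $\mathbb R^{2K}$. For its samples, choose distinct unit vectors $b_i$ in that plane, within distance $\phi\rho$ of one another. With $\xi(u)=(\chi_l(u))_l$, set

$$x_i=\frac1\phi\Big(\sqrt{c_1}\,\xi(u_i),\ \sqrt{1-L(0)}\;b_i\Big).$$

For $y_i\ne y_j$,

$$\tfrac12\phi^2\|x_i-x_j\|^2=\big(L(0)-L(u_i+u_j)\big)+\big(1-L(0)\big)=1-L(u_i+u_j).$$

The dataset therefore has profile $L$ and is $\sigma$-separated. Each category has diameter at most $\rho$. Moreover, $\phi^2\|x_i\|^2=1+c_0>1$, and $\phi^2|x_i^\top x_j|\le c_1D\le\sigma$ across categories. This proves (a).

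By Lem. 1–3, every minimizer depends only on the tag. A classifier applied to it outputs at most $M$ labels, so its accuracy is at most $M/K$. This proves (b). ∎

### A.5 Verification of Example 1

The profile is $L(w)=13/15-|w|/3$, where $|w|$ is the Hamming weight. Let $e_1,\dots,e_5$ be the standard basis of $\mathbb F_2^5$, and define $g^*$ by

$$\hat g^*(\chi)=\frac1{30}\max\Big(\sum_{j=1}^5\chi(e_j),\,0\Big).$$

At weights $0,\dots,5$, the function $15g^*$ takes the values $15,8,3,0,-1,0$, and $15L$ takes the values $13,8,3,-2,-7,-12$. Thus $g^*\in\mathcal G_L$. Every $g\in\mathcal G_L$ satisfies

$$30\langle g,g^*\rangle\ge\sum_\chi\hat g(\chi)\sum_j\chi(e_j)=\sum_jg(e_j)\ge\frac83=30\|g^*\|^2.$$

Hence $\|g\|^2\ge\|g^*\|^2+\|g-g^*\|^2$, and $g^*$ is the unique minimizer of $\Phi_1$. Since $g^*(0)=1$, Lem. 1 applies. ∎

### A.6 Proof of Theorem 2 and Corollary 1

Let $\mu_c$ and $\Sigma_c$ be the mean and the second-moment matrix of the features in category $c$. Put $\mathbf S=\sum_c\Sigma_c=K\mathbf C$. Comparing $Z$ with the ideal encoder and using (1), we get

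$$\|\mathbf S\|_F^2\le K+K^2\sigma^2. \tag{13}$$

By feasibility, for each image, at least a fraction $1-q_T$ of the pairs in Asmp. 1 satisfy $z_j^\top z_l>d_T$.

**(a)** Put $a_i=z_i^\top\Sigma_{y_i}z_i\in(0,1]$ and $s_i=z_i^\top\mathbf Sz_i$. By (13), $\mathbb E_is_i\le1+K\sigma^2$.

Next, $\mathbb E_ia_i=\mathbb E_c\|\Sigma_c\|_F^2$. Write $\Sigma_c$ as the average of the second-moment matrices $W_1,\dots,W_n$ of its images. The mean of $\operatorname{tr}(W_jW_l)$ over $j\ne l$ is at least $(1-q_T)d_T^2$. The mean over $j=l$ is no smaller, because $\|W_j\|_F^2+\|W_l\|_F^2\ge2\operatorname{tr}(W_jW_l)$. Hence $\mathbb E_ia_i\ge(1-q_T)d_T^2$.

Consider the randomized classifier that outputs $c$ with probability $z^\top\Sigma_cz/z^\top\mathbf Sz$. By Cauchy–Schwarz, its accuracy is

$$\mathbb E_i\frac{a_i}{s_i}\ge\mathbb E_i\frac{a_i^2}{s_i}\ge\frac{(\mathbb E_ia_i)^2}{\mathbb E_is_i}\ge\frac{(1-q_T)^2d_T^4}{1+K\sigma^2}.$$

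The best deterministic classifier is at least as accurate.

**(b)** Note that $\eta\le1$. Let $\bar z_i$ be the mean feature of the image of $i$. That image contributes $\|\bar z_i\|^2/n\ge0$ to $\bar z_i^\top\mu_{y_i}$, and the other images contribute at least $\tau$. Thus $\bar z_i^\top\mu_{y_i}\ge\tau$. Averaging over a category gives $\tau\le\|\mu_c\|^2\le1$.

We have $\mathbb E_i\|z_i-\bar z_i\|^2=1-\mathbb E_i\|\bar z_i\|^2\le1-\delta_T+2p_T$. By Markov's inequality,

$$\mathbb P_i\big[\|z_i-\bar z_i\|>\eta/8\big]\le64(1-\delta_T+2p_T)/\eta^2. \tag{14}$$

Now suppose $\|z_i-\bar z_i\|\le\eta/8$ and $\|z_i-\mu_c\|\le\|z_i-\mu_{y_i}\|$ for some $c\ne y_i$. Then

$$z_i^\top\mu_{y_i}\ge\tau-\frac\eta8,\qquad z_i^\top\mu_c\ge z_i^\top\mu_{y_i}-\frac{1-\tau}2\ge\frac{3\tau-1}2-\frac\eta8>0.$$

Since $\mathbf S\succeq\mu_{y_i}\mu_{y_i}^\top+\mu_c\mu_c^\top$, squaring and adding gives $z_i^\top\mathbf Sz_i\ge1+\eta/2$. Let $\mathbf R$ be the positive part of $\mathbf S-(1+\eta/4)\mathbf I$. Every such sample has $z_i^\top\mathbf Rz_i\ge\eta/4$.

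Write the eigenvalues of $\mathbf S$ as $1+v_j$. Since $\operatorname{tr}\mathbf S=K=d$, inequality (13) gives $\sum_jv_j^2\le K^2\sigma^2$. For $v>\eta/4$,

$$(1+v)(v-\eta/4)\le v^2+v^2/\eta\le2v^2/\eta.$$

Therefore $\mathbb E_iz_i^\top\mathbf Rz_i=\operatorname{tr}(\mathbf R\mathbf S)/K\le2K\sigma^2/\eta$. By Markov's inequality, these samples form a fraction at most $8K\sigma^2/\eta^2$. Adding (14) proves (b). ∎

For Cor. 1, part (a) gives the lower bound on accuracy. The upper bound is trivial if $\gamma\ge1/2$. If $\gamma<1/2$, Thm. 1 supplies a power of two $M\le K^{2\gamma+o(1)}$, which divides $K$ for large $K$. Choosing $\rho$ small ensures Asmp. 1, and the accuracy is at most $M/K$. ∎

### A.7 Proof of Theorem 3

Let $V=\mathbb F_2^D$, with $D$ sufficiently large in terms of $\varepsilon$ and $\theta$, and let $K=\lceil1/\varepsilon\rceil M$. Regard the tags as vectors in $\{0,1\}^D$ and set

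$$x_i=(\sqrt{2\varepsilon}\,u_i,\ b_i),$$

where the unit vectors $b_i$ lie in separate planes for separate categories, as in A.4. Choose the categories so tight that Asmp. 1 holds at $\phi=1$ with $q_T=0$ and $d_T^4=1-\varepsilon$. At $\phi=1$ the dataset is $0$-separated. Rem. 1 and Thm. 2(a) then give (a).

For $\phi\in[\varepsilon,1-\varepsilon]$, the profile is $L(w)=1-\phi^2(1+\varepsilon|w|)$. It satisfies $L(e_j)\ge\varepsilon$ for each basis vector $e_j$. It also satisfies $L\le-1$ outside the ball $U=\{w:|w|<2\varepsilon^{-3}\}$, whose size $W=|U|$ is polynomial in $D$.

The function $H_0=2\cdot\mathbf 1_U+2W\cdot\mathbf 1_{\{0\}}$ is positive definite, because $|\widehat{\mathbf 1_U}|\le W/M$. Its mean is $4W/M\le1$. Hence $H=H_0-4W/M$ is positive definite with mean zero. It is at least $1$ on $U$ and at least $-1$ elsewhere, so $H\ge L$. Moreover,

$$\|H\|\le\|H_0\|\le4W/\sqrt M.$$

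Let $g\in\mathcal G_L$, and put $\bar\chi=D^{-1}\sum_j\chi(e_j)$. Then

$$\sum_\chi\hat g(\chi)\le1,\qquad\sum_\chi\hat g(\chi)\,\bar\chi=\frac1D\sum_jg(e_j)\ge\varepsilon.$$

So $\hat g$ has mass at least $\varepsilon/2$ on the characters with $\bar\chi\ge\varepsilon/2$. By Hoeffding's inequality, there are at most $Me^{-\varepsilon^2D/8}$ such characters. Cauchy–Schwarz and Parseval's identity give, for large $D$,

$$\|g\|\ge\frac{\varepsilon\,e^{\varepsilon^2D/16}}{2\sqrt M}>\frac{4\kappa W}{\sqrt M}\ge\kappa\|H\|.$$

The choice of $D$ does not depend on $\phi$. Thus $H$ is a witness for every $\phi\in[\varepsilon,1-\varepsilon]$. By Lem. 1 and 2, every minimizer depends only on the tag, and $\mathrm{Acc}\le M/K\le\varepsilon$. ∎
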